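# Worst-case amplification of load fluctuations behind the stability filter in double-layered frequency control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the double-layered frequency controller of Zhang and Cortés, a stability filter with parameters $\epsilon_iT_i<1$ preserves convergence whatever the model predictive control (MPC) component commands, provided that the power injections become constant and balanced. This paper asks how much control power arbitrary MPC commands can build up when the injections keep fluctuating. For linearized swing dynamics started at equilibrium, we study the peak gain from the fluctuation to the bottom layer output, in the worst case over commands and sampling instants. For $\epsilon_iT_i\le1$ we bound this gain by a constant that depends only on the network. For $n$ buses with bounded degrees and parameters in a fixed positive range, the constant is $e^{O(n)}$. Exponential growth does occur as $\epsilon_iT_i\to1$, even on lightly damped chains of identical buses. If every bus is at least critically damped, the gain is instead at most $1+2R$, where $R$ is the largest effective resistance in the network. No smaller damping ratio rules out exponential growth. Finally, placing the top layer on every underdamped bus gives a bound on the bottom layer output that is polynomial in $n$.

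## I. Introduction

Optimization-based frequency control relies on forecasts, sampled measurements and communication, any of which may be wrong or compromised. The architecture of Zhang and Cortés [1] guards against this by passing each MPC command through a local stability filter, with coefficient $\epsilon_i$, and a low-pass filter, with time constant $T_i$. If $\epsilon_iT_i<1$, no command can prevent convergence once the injections are constant and balanced.

Real injections never settle, however, and they keep supplying energy that a faulty MPC component may accumulate. There is also an incentive to make the margin $1/T_i-\epsilon_i$ small. Under a constant frequency deviation $\omega_i$, the filters can sustain an output of at most $|\omega_i|/(1/T_i-\epsilon_i)$, and the simulations in [1] use $\epsilon_iT_i=0.95$. We therefore ask how large the control power can become under bounded fluctuations, and whether the protection survives as the margin vanishes.

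*Literature review:* The top layer originates in [2], and [3] extends the architecture to nonlinear flows. Both [1] and [3] observe that stability does not depend on the MPC output, but neither quantifies this under persistent disturbances. With zero command, the bottom layer is a leaky integrator. For constant positive leaks, [4] proves input-to-state stability with respect to measurement errors. Here the leaks vary arbitrarily and may vanish. For the same reason, we cannot use robust consensus results that require uniform joint connectivity [5], or bounds for time-invariant consensus networks [6] and mass chains [7].

The closest mathematical results concern projections applied in arbitrary order. Their orbits are bounded for finitely many affine subspaces of Euclidean space [8], [9] and have finite length for linear subspaces [10], [11]. These results do not cover inertial dynamics. We borrow three ideas from elsewhere. Our resistance bound combines a weighted form of the Coppersmith–Tetali–Winkler potential for adversarially scheduled random walks [12] with the order-preserving structure of overdamped oscillators, cf. [13]. Our lower bound is recursive, in the spirit of Chazelle's constructions for averaging over changing graphs [14].

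*Statement of contribution:* We define the worst-case gain $\Gamma$ of the architecture on the linearized network and prove the following.

(i) If $\epsilon_iT_i\le1$, then $\Gamma$ has an explicit bound that involves no controller parameter. If $\epsilon_iT_i>1$ at two buses, then $\Gamma=\infty$.

(ii) If $\epsilon_iT_i\le1$ and all buses are at least critically damped, then $\Gamma\le1+2R$. If the underdamped buses carry the top layer, the output obeys the same bound with an explicit additive term.

(iii) As $\epsilon_iT_i\to1$, the gain grows exponentially with the length of a uniform chain with $E^2\le2M$. It also does so on suitable periodic chains with damping ratios arbitrarily close to one.

Thus the exponential order in (i) and the threshold in (ii) are both sharp. The lower bounds use adversarial commands that may be updated arbitrarily fast.

## II. Preliminaries

This section collects notation and standard facts on Laplacians.

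*Notation:* We write $\|\cdot\|$ for the Euclidean norm, $\mathbf e_v$ for a coordinate vector, $\mathbf 1$ for the all-ones vector, and $\hat x$ for the Laplace transform of $x$. The projection of $u$ onto $[-c,c]$ is $\operatorname{sat}(u;c)$. The peak norm of a vector signal is $\|w\|_{\rm pk}=\sum_i\sup_t|w_i(t)|$. Differential relations hold almost everywhere.

*Algebraic graph theory:* See [15] for the following facts. Let $K$ be the Laplacian of a connected weighted graph. Set $\|x\|_K=(x^TKx)^{1/2}$ and $\kappa=(2\max_vK_{vv})^{1/2}$. Then
$$\|x\|_K\le\kappa\|x\|,\qquad \|Kx\|\le\kappa\|x\|_K .$$
For a proper vertex subset $S$, the principal submatrix $K_S$ is positive definite. If $S$ omits exactly one vertex $x$, then $\det K_S$ is the sum, over spanning trees, of the product of the edge weights. In this case let $G^x$ be $K_S^{-1}$ padded with zeros. It is symmetric and satisfies
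$$KG^x\mathbf e_v=\mathbf e_v-\mathbf e_x,\qquad 0\le G^x_{uv}\le G^x_{vv}.$$
The entry $G^x_{vv}$ is the effective resistance between $v$ and $x$, and it is at least $1/K_{vv}$ if $v\ne x$.

## III. Problem statement

We describe the closed loop, define its gain, and rewrite it in a form suited to the analysis.

### A. Power network model and controller

The network is a connected graph $\mathcal G$ on buses $\mathcal I=\{1,\dots,n\}$, $n\ge2$, with susceptances $b_{ij}>0$ and Laplacian $L$. The diagonal matrices $M$ and $E$ contain the inertias $M_i>0$ and damping coefficients $E_i>0$. The injection is a balanced constant plus a bounded, piecewise continuous fluctuation $w$. In deviations from equilibrium, the model of [1] is
$$\dot\theta=\omega,\qquad M\dot\omega=-E\omega-L\theta+w+\alpha+\beta. \tag{1}$$
Here $\alpha$ and $\beta$ are the bottom and top layer outputs, called $\alpha_{MPC}$ and $\alpha_{DF}$ in [1].

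On a nonempty set $\mathcal I^u$ of controlled buses,
$$\dot\alpha_i=-\alpha_i/T_i-\omega_i+\operatorname{sat}(u_i;\epsilon_i|\alpha_i|), \tag{2}$$
and $\alpha_i\equiv0$ elsewhere. The piecewise constant signal $u$ is the MPC command, and the saturation is the stability filter.

The top layer acts only on a possibly empty set $\mathcal I^\omega\subseteq\mathcal I^u$ of targeted buses. We use three of its properties [1], [2].

- **(T1)** $\beta$ is a locally Lipschitz function of the state and injection, and $\omega_i\beta_i\le0$.
- **(T2)** $\beta_i=0$ while $\omega_i$ lies in a dead band, which is a neighborhood of $0$.
- **(T3)** For $i\in\mathcal I^\omega$, the safe interval $[\underline\omega_i,\bar\omega_i]\ni0$ is invariant for $\omega_i$.

### B. Worst-case gain

Start (1)–(2) at $\theta=\omega=\alpha=0$ and define
$$\Gamma=\sup\frac{|\alpha_i(t)|}{\|w\|_{\rm pk}} .$$
The supremum is over $i\in\mathcal I^u$, $t\ge0$, nonzero fluctuations $w$, and piecewise constant commands $u$ with arbitrary sampling instants. An upper bound on $\Gamma$ therefore holds for every cost function, forecast and regional partition, and for corrupted commands.

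### C. Formulation with variable leaks

Along any trajectory, (2) reads $\dot\alpha_i=-k_i(t)\alpha_i-\omega_i$ with a *leak*
$$k_i(t)\in[1/T_i-\epsilon_i,\;1/T_i+\epsilon_i]. \tag{3}$$
By (T1) and (T2), $\beta_i=-d_i(t)\omega_i$ with $d_i\ge0$ locally bounded.

Attach to each $i\in\mathcal I^u$ a new leaf $i'$ by an edge of weight one. Let $K$ be the Laplacian of this extended graph, which has $N=n+|\mathcal I^u|$ vertices. Put $q_i=\theta_i$ and $q_{i'}=z_i:=\theta_i+\alpha_i$. Then $(Kq)_{i'}=\alpha_i$, and
$$\dot q_i=\omega_i,\qquad M_i\dot\omega_i=-(E_i+d_i)\omega_i-(Kq)_i+w_i,\qquad \dot q_{i'}=-k_i(Kq)_{i'}. \tag{4}$$
We extend $w$ by zero to the leaves. The energy $V=\frac12\|q\|_K^2+\frac12\omega^TM\omega$ satisfies $2V\ge\|\alpha\|^2$ and
$$\dot V\le-\omega^TE\omega-\sum_{i\in\mathcal I^u}k_i\alpha_i^2+w^T\omega. \tag{5}$$
Conversely, the command can reproduce any schedule of leaks.

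**Lemma 3.1** *(Realization of leak schedules).* Consider (4) with $d\equiv0$, zero initial state, and piecewise constant leaks satisfying (3). Then $|\alpha_i(t)|\le\Gamma\|w\|_{\rm pk}$ for all $i$ and $t$.

*Proof.* Fix a finite time interval. The command $(1/T_i-k_i)\alpha_i$ passes the stability filter unchanged and produces the given trajectory when $\beta\equiv0$. Approximate it uniformly by piecewise constant commands. The saturation in (2) is globally Lipschitz in $(u_i,\alpha_i)$, so the trajectories converge by Gronwall's inequality.

With $\beta\equiv0$, the system is positively homogeneous in the state, $u$ and $w$. Scale each approximation down until the frequencies remain in their dead bands. By (T2) it is then a closed-loop trajectory, and the ratio defining $\Gamma$ is unchanged. ∎

## IV. A bound independent of the controller

The dissipation of $\alpha$ guaranteed by (5) vanishes with the margin. We show here that the gain nevertheless stays bounded. Let $\bar M=\max_iM_i$, $\underline E=\min_iE_i$ and $\mu=\bar M\kappa^2/\underline E^2$. Let $\tau$ be the weighted number of spanning trees of $\mathcal G$, which equals that of the extended graph.

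**Theorem 4.1** *(Finite gain without a margin).* If $\epsilon_iT_i\le1$ for all $i\in\mathcal I^u$, then every closed-loop trajectory from the zero state satisfies
$$\sqrt{2V(t)}\le C\|w\|_{\rm pk},\qquad C=\frac{\big(10(1+\mu)\kappa\big)^N}{\sqrt\tau}.$$
In particular $\Gamma\le C$. If the degrees are bounded and all $M_i,E_i,b_{ij}$ lie in a fixed compact subset of $(0,\infty)$, then $\Gamma\le e^{O(n)}$.

*Proof.* Let $W=\|w\|_{\rm pk}>0$ and $a=\sqrt{1+\mu}\,W/\kappa$. The leaks are nonnegative, so solutions are global by (5). Let $t^*>0$ maximize $V$ over a given interval $[0,t_f]$. If $\|\omega(t^*)\|>W/\underline E$, then (5) makes $V$ strictly decreasing just before $t^*$, which is impossible. Hence
$$\omega(t^*)^TM\omega(t^*)\le a^2 .$$
Set $F=-Kq(t^*)$. For a proper vertex subset $S$, define
$$g(S)=\max\{F^Tx:\ x\text{ is supported on }S,\ \|x\|_K\le1\}.$$

*Step 1: some vertex outside $S$ carries a small force.* We claim that
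$$\lambda:=\min_{v\notin S}|F_v|\le8(1+\mu)\kappa\,(g(S)+a). \tag{6}$$
Write $g=g(S)$ and $\rho=4(g+a)$, and suppose that $\lambda>2(1+\mu)\kappa\rho$. Then $\|q(t^*)\|_K\ge\lambda/\kappa>\rho$. Since $q(0)=0$, there is a last time $t_0<t^*$ at which $\Delta=q(t^*)-q(t_0)$ has $\|\Delta\|_K=\rho$. On $[t_0,t^*]$, the vector $\xi=-Kq+w-F$ satisfies
$$\|\xi\|\le\eta:=\kappa(\rho+a).$$
Note that $\eta+\kappa g=\frac54\kappa\rho$ and $\lambda-\eta>2\mu\kappa\rho$.

For $v\notin S$, let $x_v$ and $y_v$ be the positive and negative parts of $\operatorname{sgn}(F_v)\dot q_v$. At a leaf, $\dot q_v$ is a nonnegative multiple of $F_v+\xi_v$, so $y_v=0$. At a bus, wherever $y_v>0$,
$$M_v\dot y_v\le-\underline Ey_v-|F_v|+|\xi_v|. \tag{7}$$
Multiply by $y_v$, sum over $v\notin S$, and integrate over $[t_0,t^*]$ to get
$$\int\sum_v|F_v|y_v\le\tfrac12\omega(t_0)^TM\omega(t_0)+\int\big(\eta\|y\|-\underline E\|y\|^2\big). \tag{8}$$

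Split $\Delta=\Delta'+\Delta''$ into its parts on and off $S$. Then
$$F^T\Delta'\ge-g(\rho+\|\Delta''\|_K),\qquad \|\Delta''\|_K\le\kappa\int\Big(\sum_vx_v+\|y\|\Big),$$
and $F^T\Delta''=\int\sum_v|F_v|(x_v-y_v)$. Since $|F_v|\ge\kappa g$ off $S$, it follows that
$$F^T\Delta\ge-g\rho-\int\Big(\sum_v|F_v|y_v+\kappa g\|y\|\Big).$$
Also, $\frac12\|q(t_0)\|_K^2-\frac12\|q(t^*)\|_K^2=F^T\Delta+\rho^2/2$. Together with (8), this gives
$$V(t_0)-V(t^*)\ge\frac{\rho^2}2-g\rho-\frac{a^2}2-J,\qquad J=\int\|y\|\Big(\tfrac54\kappa\rho-\underline E\|y\|\Big).$$

The integrand of $J$ is at most $(\frac54\kappa\rho)^2/(4\underline E)$, and it is positive only when $0<\|y\|<\frac54\kappa\rho/\underline E$. By (7), each $y_v$ decreases at rate at least $2\mu\kappa\rho/\bar M$ until it reaches zero, where it stays. The integrand is thus positive for a time of at most $5\bar M/(8\mu\underline E)$, and
$$J\le\tfrac{125}{512}\rho^2<\rho^2/4 .$$
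Therefore $V(t_0)-V(t^*)>a\rho-a^2/2>0$. This contradicts the choice of $t^*$ and proves (6).

*Step 2: enlarging $S$.* Suppose that $|S|\le N-2$ and let $v$ attain the minimum in (6). Let $h$ be the component of $\mathbf e_v$ that is $K$-orthogonal to the vectors supported on $S$. Then
$$s:=\|h\|_K^2=\frac{\det K_{S\cup\{v\}}}{\det K_S},\qquad s+\|\mathbf e_v-h\|_K^2=K_{vv}\le\kappa^2 .$$
Thus $|F^Th|\le|F_v|+\kappa g(S)$, and by (6),
$$g(S\cup\{v\})+a\le g(S)+a+\frac{|F^Th|}{\sqrt s}\le\frac{10(1+\mu)\kappa}{\sqrt s}\,(g(S)+a).$$

Apply this $N-1$ times, starting from $g(\emptyset)=0$. The numbers $s$ multiply to $\tau$. The final $S$ omits one vertex, so $q(t^*)$ is supported on $S$ after adding a multiple of $\mathbf 1$. Hence $g(S)=\|q(t^*)\|_K$, and
$$\sqrt{2V(t^*)}\le g(S)+a\le a\,\big(10(1+\mu)\kappa\big)^{N-1}/\sqrt\tau\le CW .$$
The last assertion follows from $N\le2n$ and $\tau\ge(\min b_{ij})^{n-1}$. ∎

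The gain is thus bounded up to and including $\epsilon_iT_i=1$. The next result shows that it then jumps to infinity.

**Proposition 4.2** *(Sharpness of the filter condition).* If $\epsilon_iT_i>1$ at two controlled buses, then $\Gamma=\infty$.

*Proof.* Take $d\equiv0$, a small negative leak $k_i=-c$ at these two buses, and $k_i=1/T_i$ at the other controlled buses. For $s\in[0,c)$, consider the symmetric matrix
$$H(s)=Ms^2+Es+L+\sum_{i\in\mathcal I^u}\frac{s}{s+k_i}\mathbf e_i\mathbf e_i^T .$$
Its second smallest eigenvalue is positive at $s=0$ and tends to $-\infty$ as $s\uparrow c$. So $H(s)\xi=0$ for some $s\in(0,c)$ and $\xi\ne0$.

Let $w\equiv\xi$. If $\alpha$ were bounded, $\theta$ and $\omega$ would grow at most polynomially, and taking Laplace transforms would give $H(s)\hat\theta(s)=\xi/s$. Multiplying by $\xi^T$ yields a contradiction. The claim follows from Lemma 3.1. ∎

## V. Polynomial bounds through damping and the top layer

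We now identify networks for which a much smaller bound holds. Define the *damping ratio* and *damping deficit* of bus $i$ by
$$\zeta_i=\frac{E_i}{2\sqrt{M_iK_{ii}}},\qquad \psi_i=\max\{0,\;2\sqrt{M_iK_{ii}}-E_i\}.$$
Both are local, since $K_{ii}=\sum_jb_{ij}$, plus one if $i$ is controlled. Let $R$ be the largest effective resistance between two buses of $\mathcal G$, so that $R\le(n-1)/\min b_{ij}$.

**Theorem 5.1** *(Resistance bound).* If $\epsilon_iT_i\le1$ for all $i\in\mathcal I^u$, then every closed-loop trajectory from the zero state satisfies
$$|\alpha_i(t)|\le(1+2R)\Big(\|w\|_{\rm pk}+\sum_j\psi_j\sup_{t'\ge0}|\omega_j(t')|\Big). \tag{9}$$
In particular:

(i) If $\zeta_j\ge1$ at every bus, then $\Gamma\le1+2R$.

(ii) If every bus with $\zeta_j<1$ is targeted, then
$$|\alpha_i(t)|\le(1+2R)\Big(\|w\|_{\rm pk}+\sum_{j\in\mathcal I^\omega}\psi_j\max\{\bar\omega_j,-\underline\omega_j\}\Big).$$

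*Proof.* Both items follow from (9), using (T3) for the second. Equation (4) is unchanged if we replace $E_j$ by $E_j+\psi_j$ and $w_j$ by $w_j+\psi_j\omega_j$. We may therefore assume that $E_j^2\ge4M_jK_{jj}$ at every bus.

Let $\bar w_x=\sup_t|w_x(t)|$ and $W=\sum_x\bar w_x$. For vertices $u,v$ of the extended graph, define the symmetric potential
$$\Phi_{uv}=(1+2R)W-\sum_{x\in\mathcal I}\bar w_xG^x_{uv}.$$
The facts in Section II give $0\le G^x_{uv}\le R+1$, and hence $RW\le\Phi_{uv}\le(1+2R)W$. They also give
$$(K\Phi)_{uv}=\bar w_u\quad(u\ne v),\qquad (K\Phi)_{uu}=\bar w_u-W. \tag{10}$$

At each bus, set $\sigma_i=2M_i/E_i$ and $y_i=q_i+\sigma_i\omega_i$. By (4),
$$\sigma_i\dot q_i=y_i-q_i,\qquad \frac{E_i}2\dot y_i=c_i(q_i-y_i)+\sum_{j\ne i}|K_{ij}|(q_j-y_i)+w_i, \tag{11}$$
where $c_i=(E_i/2+d_i)/\sigma_i-K_{ii}\ge0$.

Call $q_v$, and also $y_v$ if $v$ is a bus, the variables of $v$. Let $m(t)$ be the maximum of $X-Y-\Phi_{uv}$ over all vertices $u,v$, variables $X$ of $u$, and variables $Y$ of $v$. Then $m$ is absolutely continuous and $m(0)\le0$. We show that $\dot X\le\dot Y$ for each maximizing pair whenever $m>0$.

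By maximality, $X$ is the largest variable of $u$, and $q_j-X\le\Phi_{jv}-\Phi_{uv}$ for all $j$. Hence
$$\sum_{j\ne u}|K_{uj}|(q_j-X)\le-(K\Phi)_{uv}. \tag{12}$$

Suppose first that $u\ne v$, so the right side of (12) is $-\bar w_u$. If $u$ is a leaf, (4) gives $\dot X\le0$. If $u$ is a bus, (11) gives $\dot X\le0$ both for $X=q_u$ and for $X=y_u$. By symmetry, $\dot Y\ge0$.

Suppose next that $u=v$. Since $m>0$, the two variables differ, so $u$ is a bus. After changing the sign of the trajectory if needed, $(X,Y)=(y_u,q_u)$. Then (10)–(12) give $\dot y_u\le2W/E_u$. Since $R\ge1/K_{uu}$,
$$\dot q_u\ge\frac{\Phi_{uu}}{\sigma_u}\ge\frac{WE_u}{2M_uK_{uu}}\ge\frac{2W}{E_u}.$$

Thus $\dot m\le0$ wherever $m>0$, so $m\le0$ for all time. In particular, $|\alpha_i|=|q_{i'}-q_i|\le(1+2R)W$. ∎

**Remark 5.2** *(A second role for the top layer).* In [1], buses are targeted to protect their own frequencies. Theorem 5.1(ii) shows that targeting the underdamped buses also limits the bottom layer output at every controlled bus, whatever the MPC component does. •

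## VI. Exponential amplification below critical damping

We next show that the exponential order in Theorem 4.1 and the threshold in Theorem 5.1 cannot be improved. A *chain* is a path $1,\dots,n$ with all susceptances equal to $b$, all buses controlled, $T_i=T$ and $\epsilon_i=\epsilon$. The targeted set is arbitrary. Write
$$\Gamma^*=\sup_{\epsilon<1/T}\Gamma$$
for the worst gain over the tunings allowed in [1]. The proofs below also apply directly to $\Gamma$ at $\epsilon=1/T$.

**Theorem 6.1** *(Exponential gain on chains).* Fix any $T>0$.

(i) Suppose that all buses have the same inertia $M$ and damping $E$, with
$$E^2<2M\,\frac{1+4b}{1+2b}. \tag{13}$$
Then there are $c,c'>0$ such that $\Gamma^*\ge c'e^{cn}$ for all $n\ge2$.

(ii) For every $\zeta\in(0,1)$, there are $b>0$ and a periodic sequence $(M_i,E_i)$ whose chains have $\zeta_i\ge\zeta$ at every bus and satisfy the same conclusion.

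The proof has two parts. We first show that an overshoot can leave a filter holding power of the opposite sign. We then show that this effect compounds along the chain.

### A. Sign reversal on the infinite chain

Let $r\in(0,1)$ solve $b(r+1/r)=1+2b$, and put $g_0=(1-r)/(1+r)$. On $\mathbb Z$, the operator $(I+L)^{-1}$ has entries $g_0r^{|i-j|}$.

Take parameters $(M_i,E_i)_{i\in\mathbb Z}$ with finitely many distinct values. Take constant leaks $k_i\in[0,1/T]$ that vanish except at finitely many $i\ge1$. Consider, in $\ell^2(\mathbb Z)$ and with zero initial data,
$$M_i\ddot\vartheta_i+E_i\dot\vartheta_i+((I+L)\vartheta)_i=x_i,\qquad \dot x_i=k_i(r^i+\vartheta_i-x_i). \tag{14}$$
These equations govern the increments of $(\theta,z)$ from a state at rest with $\alpha_i=-r^i$ for $i\ge1$. For $j\ge1$, define
$$a_j(t)=r^j-x_j(t)+\sum_ig_0r^{|i-j|}x_i(t).$$
Thus $-a_j(t)$ is the output at which bus $j$ would settle if the leaks were switched off at time $t$. We say that the parameters *admit a reversal* if $a_j(t)<0$ for some such leaks, some $j\ge1$ and some $t$.

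**Lemma 6.2** *(Existence of reversals).* Uniform parameters satisfying (13) admit a reversal. For every $\zeta\in(0,1)$, so do some parameters with all $\zeta_i=\zeta$, for a suitable $b$.

*Proof.* The energy $V$ of the increments has derivative at most $\sum_ik_ir^{2i}/4$. Solutions of (14) therefore grow at most polynomially and have Laplace transforms on $\operatorname{Re}s>0$.

*Uniform parameters.* For $\operatorname{Re}s\ge0$, the number $Ms^2+Es+1+2b$ lies outside $[-2b,2b]$. It therefore equals $b(\rho+1/\rho)$ for a unique $\rho=\rho(s)$ with $|\rho|<1$, which is continuous in $s$. Then
$$\hat\vartheta_i=\gamma\sum_j\rho^{|i-j|}\hat x_j,\qquad \gamma=\frac1{b(1/\rho-\rho)}.$$
For real $s>0$ we have $0<\rho<r$.

On the other hand, $|\rho|>r$ exactly when $b(\rho+1/\rho)$ lies inside the ellipse with semi-axes $b(1/r+r)=1+2b$ and $b(1/r-r)=\sqrt{1+4b}$. At $s=\mathrm i\nu$, this reads
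$$\Big(1-\frac{M\nu^2}{1+2b}\Big)^2+\frac{E^2\nu^2}{1+4b}<1,$$
which holds for small $\nu\ne0$ by (13). By continuity, there is $s_1$ with $s_0:=\operatorname{Re}s_1>0$ and $|\rho(s_1)|>r$.

Choose $k\in(0,1/T]$ so small that $P=s+k-k\gamma$ is nonzero at $s_0$ and $s_1$. Let $k_1=k_l=k$, and let the other leaks vanish. Then
$$P\hat x_1-k\gamma\rho^{l-1}\hat x_l=kr/s,\qquad P\hat x_l-k\gamma\rho^{l-1}\hat x_1=kr^l/s.$$
As $l\to\infty$, we have $\hat x_1\to kr/(sP)\ne0$ at both points. Hence $r^{-l}|\hat x_l|$ stays bounded at $s_0$ and tends to infinity at $s_1$. Since
$$\hat a_{l+1}=r^{l+1}/s+g_0r^l\hat x_1+g_0r\hat x_l,$$
we obtain $|\hat a_{l+1}(s_1)|>\hat a_{l+1}(\operatorname{Re}s_1)$ for large $l$. This is impossible if $a_{l+1}\ge0$.

*Prescribed damping ratio.* Choose $b$ with $\zeta':=\zeta\sqrt{1+2b}<1$. Let $(M_i,E_i)=(1,2\zeta')$ for $i\ne2$, and $(M_2,E_2)=(\lambda^2,2\zeta'\lambda)$. All damping ratios then equal $\zeta$. Use the single leak $k_1=1/T$.

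Fix $\sigma>0$, set $s=\sigma/\lambda$ and $p=\sigma^2+2\zeta'\sigma$, and let $\lambda\to\infty$. The operator $Ms^2+Es+I+L$ converges in norm to $I+L+p\,\mathbf e_2\mathbf e_2^T$. The $(1,1)$ entry of its inverse therefore tends to
$$g_1=g_0-\frac{pg_0^2r^2}{1+pg_0}.$$
It follows that $s\hat x_1\to r/(1-g_1)$ and
$$s\hat a_1(s)\to r\,\frac{g_0-g_1}{1-g_1}=\frac{c_0\,p}{p+p_0},\qquad p_0=\frac2{(1-r)(2-r)}>1,$$
where $c_0>0$ depends only on $r$. So the transforms of the functions $t\mapsto a_1(\lambda t)$ converge, for each $\sigma>0$, to
$$\frac{c_0(\sigma+2\zeta')}{\sigma^2+2\zeta'\sigma+p_0}.$$
Since $\zeta'^2<p_0$, this is the transform of a damped sinusoid, which changes sign. A finite pointwise limit on $(0,\infty)$ of Laplace transforms of nonnegative measures is the transform of a nonnegative measure [16, Section XIII.1]. By uniqueness of transforms, $a_1$ takes a negative value for some $\lambda$. ∎

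### B. From one reversal to exponential gain

**Lemma 6.3** *(Cascading reversals).* Suppose that $(M_i,E_i)_{i\in\mathbb Z}$ admits a reversal. Then there are $h\in\mathbb N$ and $c>0$ such that the chains that periodically repeat the block $(M_i,E_i)_{-h<i\le h}$ satisfy
$$\Gamma^*\ge\frac{(1+2c)^{\lfloor n/(2h)\rfloor}}{1+b}.$$

*Proof.* Throughout, $d\equiv0$ and the leaks are piecewise constant with values in $[0,1/T]$. Lemma 3.1 holds for these leaks with $\Gamma^*$ in place of $\Gamma$. To see this, replace $k_i$ by $\max\{k_i,1/T-\epsilon\}$ and let $\epsilon\uparrow1/T$ on a fixed time interval.

*Step 1: reciprocity.* Let $(\tilde q,\tilde\omega)$ solve (4) on $[0,t_f]$ with $w=0$ and leaks $\tilde k$, starting from $\tilde\theta=\tilde\omega=0$ and $\tilde z=\mathbf e_1$. Let $(q,\omega)$ be the response to $w$ from the zero state, with the time-reversed leaks $\tilde k(t_f-t)$. By (4) and the symmetry of $K$,
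$$\frac d{dt}\Big[q(t)^TK\tilde q(t_f-t)-\omega(t)^TM\tilde\omega(t_f-t)\Big]=-w(t)^T\tilde\omega(t_f-t).$$
The bracket equals $0$ at $t=0$ and $\alpha_1(t_f)$ at $t=t_f$. Choose $w(t)=-\operatorname{sgn}(\tilde\omega_n(t_f-t))\mathbf e_n$, which is piecewise constant because $\tilde\omega_n$ is piecewise analytic. Then
$$\Gamma^*\ge\int_0^{t_f}|\tilde\omega_n|\,dt. \tag{15}$$
It remains to make $\theta_n$ travel a long distance in the unforced system.

*Step 2: routes.* Let $G=(I+L)^{-1}$ and $Q=I-G$. The matrix $G$ has positive entries and unit row sums, and $Q$ is positive semidefinite with kernel spanned by $\mathbf 1$. The *rest state* $z$ is the state with $\omega=0$ and $\theta=Gz$, so that $\alpha=Qz=L\theta$. With zero leaks, $z$ is constant and every solution converges to the corresponding rest state.

For $A\subsetneq\mathcal I$, we use two kinds of moves between rest states.

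- A *pulse* on $A$ applies constant leaks supported on $A$ for a finite time, and then waits with zero leaks.
- The *release* of $A$ waits with leaks $1/T$ on $A$ and zero elsewhere. By (5) and LaSalle's principle, it leads from $z$ to the unique $P_Az$ that agrees with $z$ off $A$ and satisfies $(QP_Az)_i=0$ for $i\in A$.

A *route on $A$* is a finite sequence of moves whose leaks are supported on $A$. Its *length* is the sum of the absolute changes of $(Gz)_n$ between successive rest states.

Replace the infinite waits by long finite ones, choosing their durations from the last to the first. The resulting solution passes arbitrarily near each rest state in order. By (15), $\Gamma^*$ is therefore at least the length of any route starting at $\mathbf e_1$.

Routes respect superposition. Suppose that a route on $A$ leads from $z$ to $z'$, and that $Qy$ vanishes on $A$. Then the rest state $y$ is an equilibrium for all the leaks used. The same moves thus lead from $y+\delta z$ to $y+\delta z'$, with the length multiplied by $|\delta|$.

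For $1\le m<n$, let $A_m=\{m+1,\dots,n\}$, with indicator vector $\chi_m$. Let $\Lambda_m$ be the supremum of the lengths of routes on $A_m$ from $-\chi_m$ to $0$. Using $\mathbf e_1=\mathbf 1-\chi_1$ for the first inequality below and a single release for the second, we get
$$\Gamma^*\ge\Lambda_1,\qquad \Lambda_m\ge G_{nn}\ge1/(1+b). \tag{16}$$

*Step 3: recursion.* After a release of $A_m$, the vector $\alpha=L\theta$ vanishes on $A_m$. Hence $\theta_m=\dots=\theta_n$, and the new $z$ is constant on $A_m$. If $z$ was already constant on $A_m$, then
$$P_{A_m}z=z+\delta\chi_m,\qquad \delta=-\frac{(Qz)_{m+1}}{(Q\chi_m)_{m+1}}, \tag{17}$$
where the denominator lies in $(0,1]$. We call $\delta$ the *increment* of the release. By superposition, this release can be replaced by routes on $A_m$ with the same endpoints and with lengths approaching $|\delta|\Lambda_m$.

Now let $m<m'<n$ and $B=\{m+1,\dots,m'\}$. Take any route from $-\chi_m$ made of moves supported on $B$ and releases of $A_{m'}$. Continue it by releasing $B$ and $A_{m'}$ alternately. The continuation is block coordinate minimization of $z^TQz$, which is positive definite on the vectors supported on $A_m$. Thus $z\to0$.

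Every rest state along the way is constant on $A_{m'}$, and $z_n$ changes only in the releases of $A_{m'}$. Their increments therefore sum to $1$. Truncate the sequence arbitrarily late, close it with a release of $A_m$, and replace each release of $A_{m'}$ as above. This gives $\Lambda_m\ge\Lambda_{m'}\sum|\delta|$. Consequently,
$$\Lambda_m\ge\Lambda_{m'},\qquad\text{and}\qquad \Lambda_m\ge(1+2c)\Lambda_{m'}\ \text{ if some increment is at most }-c. \tag{18}$$

*Step 4: a negative increment in every block.* Let the reversal be $a_j(t_1)=-4\varepsilon<0$. Since $a_i(t_1)\to0$ as $i\to\infty$, we can fix $l\ge j$ beyond the support of its leaks such that $|a_{l+1}(t_1)|<r\varepsilon$. Take $h>l$. Let $m$ be the bus that corresponds to index $0$ in a complete block, and put $m'=m+l$. All limits below are taken as $h\to\infty$, and they are uniform in $n$ and in the block.

Expanding $G$ in powers of the stochastic matrix $I-L/(2b)$ gives $G_{m+i,m+i'}\to g_0r^{|i-i'|}$ for fixed $i,i'$. The rows and their limits are probability vectors, so each such row converges in $\ell^1$. Hence, for fixed $i\ge1$,
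$$(Q\chi_m)_{m+i}\to\frac{r^i}{1+r},\qquad (Q\chi_{m'})_{m'+1}\to\frac r{1+r}.$$

From $-\chi_m$, apply the pulse with the reversal's leaks $k_i$ at buses $m+i$ for time $t_1$. Call the resulting rest state $z^1$. During the pulse, $(1+r)$ times the change of $(\theta,z)$ solves (14) on the finite chain, with $r^i$ replaced by $(1+r)(Q\chi_m)_{m+i}$. The coefficients are uniformly bounded, couple only neighbors, and agree with those of the infinite chain on a growing window. The exponential series for the solution therefore converges term by term, with a uniform dominating series. Thus
$$(Qz^1)_{m+i}\to-a_i(t_1)/(1+r).$$

Next release $A_{m'}$, reaching $z^2$. By (17), the increment tends to $a_{l+1}(t_1)/r$, whose modulus is below $\varepsilon$. The entries of $Q\chi_{m'}$ lie in $[-1,1]$ and $4\varepsilon/(1+r)>2\varepsilon$. Hence $(Qz^2)_{m+j}\ge\varepsilon$ for large $h$.

Now release the single bus $m+j$. Since $0<Q_{m+j,m+j}\le1$, this lowers $z_{m+j}$ by at least $\varepsilon$. It therefore raises $(Qz)_{m'+1}$ from $0$ to at least $\varepsilon G_{m'+1,m+j}$. By (17), for large $h$ a further release of $A_{m'}$ has increment at most $-c$, where
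$$c=\tfrac12\varepsilon g_0r^{l+1-j}.$$

Fix such an $h$. By (18), each of the $\lfloor n/(2h)\rfloor$ complete blocks contributes a factor $1+2c$, and (16) completes the proof. ∎

*Proof of Theorem 6.1.* Combine Lemmas 6.2 and 6.3. In case (i), repeating a uniform block gives the uniform chain. In case (ii), interior buses have damping ratio $\zeta$, and the two end buses have a larger one. ∎

**Example 6.4** *(Two regimes on one chain).* Let $M=b=1$. If $E^2\ge12$, then $\Gamma^*\le2n-1$ by Theorem 5.1. If $E^2<10/3$, then $\Gamma^*=e^{\Theta(n)}$ by Theorems 4.1 and 6.1. In the second case the fluctuation acts only at bus $n$, and the amplified output appears at bus $1$. •

**Remark 6.5** *(Scope of the lower bound).* Theorem 6.1 limits what the filter can guarantee against arbitrary commands. It does not assert that the particular optimization problem in [1] produces such commands, and the margin and sampling period it needs may shrink with $n$. It also describes the amplification of small signals inside the dead bands, so it is consistent with Theorem 5.1(ii). •

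## VII. Conclusions

We have quantified the protection that the stability filter gives against arbitrary MPC commands under persistent fluctuations in the linearized network. The worst-case gain stays bounded up to $\epsilon_iT_i=1$, but a bound that is uniform in the tuning must in general be exponential in the network size. Critical damping at every bus reduces it to $1+2R$, and no smaller damping ratio excludes exponential growth. Targeting the underdamped buses gives a polynomial bound on the bottom layer output. Open questions include the exact threshold for uniform chains, the gain at a fixed margin and sampling period, and the extension to nonlinear flows.
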